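# DEPTH REPLACES WIDTH IN LAYER-VARYING RESERVOIR COMPUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The DL-DRCN algorithm imputes a time series by fitting a newly drawn reservoir to the current completion, overwriting the missing entries, and repeating. Only the imputed values pass between layers. We ask what the infinitely deep cascade computes, and whether redrawing small reservoirs can substitute for one large reservoir.

Outside a degenerate case, the imputations do not converge. They approach a stationary law centered at the kernel regression for the *harmonic* mean of the layer kernels. For Gaussian reservoirs with $N$ neurons and a kernel of rank $r$, there is a sharp threshold: when the observations leave the series undetermined and the ridge tends to zero, the cascade reproduces the infinitely wide reservoir if and only if $N\ge r+1$. For arbitrary reservoir ensembles, we bound the risk added by the fluctuations independently of the missing pattern. We also give a forecasting problem of length $T$ in which a cascade of width $T/3$ reaches an accuracy that a single reservoir, with any ridge, reaches only at width $\Omega(T^2)$.

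## 1 INTRODUCTION

Long gaps are the hardest case of time series imputation. A reservoir fitted to the observed snapshots must extrapolate across the gap, and this amplifies the randomness of its weights. The usual remedy is a wider reservoir.

The paper *Layer-Varying Deep Reservoir Computing Architecture*, cited below as [LV], uses a cascade of echo state networks (ESNs) of diminishing size. Each layer is drawn afresh, trained on the series completed by its predecessor, and discarded. The analysis in [LV] treats the cascade as a fixed-point solver, so the variation between layers plays no constructive role. Yet if every layer used the same reservoir, the cascade would only recompute an ordinary ridge readout. Any gain at infinite depth must come from redrawing. This leads to our question: *can redrawing do the work of width?*

**Our contributions.** We show that it can, although the imputed values are always read out from one small reservoir.

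1. We identify the infinite-depth limit for arbitrary reservoir ensembles, which corrects the convergence claim of [LV] (Theorem 4.1).
2. We find the exact size at which an infinitely deep Gaussian cascade equals an infinitely wide reservoir (Theorem 4.2).
3. We prove a risk bound whose constants do not depend on the missing pattern (Theorem 4.3), and compute the stationary variance for Gaussian reservoirs (Theorem 4.5).
4. We prove a quadratic separation in width between the cascade and a single reservoir (Theorem 5.1).

## 2 RELATED WORKS

Alternating between fitting a fixed regression and overwriting the missing responses goes back to Healy & Westmacott (1956). Wide random feature models and wide reservoirs approximate kernel methods (Rudi & Rosasco, 2017; Dong et al., 2020). For one set of Gaussian features, Jacot et al. (2020) show that the mean predictor is close to a kernel ridge regression. They also show that its variance contains a multiple of the posterior variance, which is large in a long gap. This is the term that redrawing removes.

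Dai et al. (2014) also draw new features at each step, but their predictor retains all of them. Recent theory of pseudo-labeling treats teacher–student transfer between random feature models (D. Wu et al., 2026; Oliveira & Paquette, 2026) and iterated self-training in linear regression (M. Wu et al., 2026). We know of no earlier analysis in which the inputs and true labels stay fixed while the features are redrawn indefinitely.

Several of our tools are established. Backward iteration is standard for random recursions (Diaconis & Freedman, 1999). Centering at a weighted least squares solution is used for block Kaczmarz methods by Chung et al. (2020) and Goldshlager et al. (2025). The covariance comparison in Lemma A.1 comes from the analysis of stochastic gradient descent (Bach & Moulines, 2013; Jain et al., 2017). The bias estimate in Theorem 4.3 is a Kantorovich inequality, as in Cleveland (1971).

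The approximate moments of one Gaussian layer also have a known form (Dereziński et al., 2020; Jacot et al., 2020; Simon et al., 2023; Cheng & Montanari, 2024). Infinite depth requires relative errors that are uniform in the spectrum, and Appendix D proves the version we use.

## 3 BACKGROUND: IMPUTATION BY REDRAWN RESERVOIRS

### 3.1 THE CASCADE AS A RANDOM DYNAMICAL SYSTEM

**Notations.** The algorithm treats the output components separately, so we consider one component. The $T$ snapshots remaining after washout split into a nonempty observed set $O$ and a nonempty missing set $M$. A completion of the data $y\in\mathbb R^O$ is written $x=(y,z)$. Subscripts select blocks, $\preceq$ is the positive semidefinite order, and ${}^+$ is the pseudoinverse.

For $C\succeq0$, the kernel regression with kernel $C$ is
$$z_C=C_{MO}C_{OO}^{+}\,y .$$
If $y$ has a completion in the range of $C$, then $(y,z_C)$ uniquely minimizes $x^\top C^+x$ among such completions.

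**Layer-wise update.** Let $\Phi\in\mathbb R^{T\times N}$ contain the states of a reservoir, one neuron per column. A readout bias is a constant column. For a ridge $\beta\ge0$, put
$$H=\Phi(\Phi^\top\Phi+\beta I)^{+}\Phi^\top,\qquad P=I-H,\qquad G=P_{MM}.$$
Then $0\preceq P\preceq I$, and $P=\beta(\Phi\Phi^\top+\beta I)^{-1}$ when $\beta>0$. Algorithm 1 of [LV] is
$$z^{(k+1)}=\big(H_kx^{(k)}\big)_M,\qquad x^{(k)}=(y,z^{(k)}).\tag{1}$$

A nonincreasing sequence of sizes is eventually constant. With the other hyperparameters fixed, independently drawn layers are therefore identically distributed from some depth on, and the earlier layers only supply an initial value. We accordingly take the layers to be i.i.d. and write $\bar H,\bar P,\bar G$ for their expectations.

**Proposition 3.1.** *If $\beta>0$ and all layers use the same $\Phi$, then (1) converges to the single-reservoir imputation $\Phi_Mw$, where $w=(\Phi_O^\top\Phi_O+\beta I)^{+}\Phi_O^\top y$.*

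*Proof.* Since $0\prec G\preceq I$, the iteration converges to the minimizer of $z\mapsto x^\top Px$. Now use $x^\top Px=\min_w\|x-\Phi w\|^2+\beta\|w\|^2$ and minimize over $z$ first. $\square$

### 3.2 GAUSSIAN RESERVOIRS

A reservoir is **Gaussian with kernel $\mathcal K$** if the columns of $\Phi$ are i.i.d. $\mathcal N(0,\mathcal K)$. For example, take the ESN $r_t=(1-\alpha)r_{t-1}+\alpha Bu_t$ with $r_0=0$, standard Gaussian input weights $B$, and no readout bias. Every $\mathcal K\succeq0$ arises from a suitable multivariate input.

Given $\Phi_O$, the single-reservoir imputation has covariance
$$\|w\|^2\big(\mathcal K_{MM}-\mathcal K_{MO}\mathcal K_{OO}^+\mathcal K_{OM}\big)\tag{2}$$
(Jacot et al., 2020). As $N\to\infty$ with $\beta$ fixed, the imputation tends to $z_{\mathcal K}$.

## 4 THE INFINITELY DEEP CASCADE

### 4.1 CONVERGENCE ANALYSIS

**Theorem 4.1** (Infinite-depth limit). *Assume $\bar P\succ0$, which always holds if $\beta>0$. Let $\bar z=z_{\bar P^{-1}}$ and $\lambda=\lambda_{\min}(\bar G)$. Recursion (1) has a stationary ergodic solution $Z^{(k)}$ with mean $\bar z$, and for every initial value*
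$$\mathbb E\|z^{(k)}-Z^{(k)}\|^2\le(1-\lambda)^k\,\mathbb E\|z^{(0)}-Z^{(0)}\|^2 .$$
*The running averages of $z^{(k)}$ converge almost surely to $\bar z$. If $\beta>0$ and the single-reservoir imputation is not almost surely constant, then $z^{(k)}$ itself almost surely has no limit.*

*Proof.* Center (1) at $\bar z$ and iterate backward. The details are in Appendix A. $\square$

For $\beta>0$, the kernel $\bar P^{-1}$ is proportional to the harmonic mean of $\Phi\Phi^\top+\beta I$. Thus width averages kernels, while depth averages their inverses. Theorem 4.2 of [LV] asserts that the imputations converge. With redrawn layers, this happens only if almost all reservoirs would give the same answer on their own.

From now on, $Z$ has the stationary law and $\Sigma$ is its covariance for fixed $y$.

### 4.2 WHEN DEPTH EQUALS INFINITE WIDTH

Following [LV], call a layer a perfect realization if its column space contains the true series. Such layers still leave the missing values undetermined if that space contains a nonzero vector vanishing on $O$. The next result says which completion the cascade selects.

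**Theorem 4.2** (Exactness threshold). *Let $y\ne0$ have a completion in a subspace $V\subseteq\mathbb R^T$, and let $\beta\downarrow0$.*

*(i) Suppose that $\Phi$ almost surely has column space $V$, and that $\mathbb E\|(\Phi\Phi^\top)^+\|<\infty$. Then $Z\to z_{\mathcal H}$ in mean square, where $\mathcal H=\big(\mathbb E[(\Phi\Phi^\top)^+]\big)^+$.*

*(ii) Suppose that the reservoirs are Gaussian, that $\mathcal K$ has range $V$ and rank $r$, and that some nonzero vector of $V$ vanishes on $O$. Then*
$$Z\to z_{\mathcal K}\ \text{in mean square}\quad\Longleftrightarrow\quad N\ge r+1 .$$
*If $N\le r$, then $\liminf_{\beta\downarrow0}\|\Sigma\|>0$.*

*Proof.* The update in the undetermined directions is a stochastic approximation whose step size vanishes with $\beta$. Rare, nearly singular reservoirs take large steps, and the threshold is the size at which these become negligible. The details are in Appendix B. $\square$

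Gaussian layers become perfect realizations at $N=r$. That size is insufficient, but one more neuron gives the exact infinite-width answer. By (2), a single reservoir stays random at every finite width. Note that the depth tends to infinity before the ridge tends to zero.

### 4.3 IMPUTATION RISK

We now keep the ridge fixed and drop the assumption of perfect realization. Let the true series $Y$ be random and independent of the layers, with $y=Y_O$ and $\mathbb EYY^\top=C\succ0$. Define
$$\mathcal R=\mathbb E\big[(Z-Y_M)(Z-Y_M)^\top\big],\qquad \mathcal B=\big((C^{-1})_{MM}\big)^{-1}.$$
The matrix $\mathcal B$ is the error of the best linear imputation $z_C$. It is the Bayes error when $Y$ is centered Gaussian.

**Theorem 4.3** (Risk for every missing pattern). *Suppose that, for some $\sigma^2>0$, $0\le\eta<1$ and $\kappa\ge0$,*
$$(1-\eta)\sigma^2C^{-1}\preceq\bar P\preceq(1+\eta)\sigma^2C^{-1},\qquad \mathbb E\big[(P-\bar P)\bar P^{-1}(P-\bar P)\big]\preceq\kappa\bar P .$$
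*Then, for every missing set $M$,*
$$\mathcal B\preceq\mathcal R\preceq\frac{\mathcal B}{1-\eta^2}+(1+\eta)\,\kappa\,\sigma^2I .$$

*Proof.* Directions that the cascade contracts slowly also receive proportionally little noise, so the conditioning of $\bar G$ cancels. The details are in Appendix C. $\square$

The hypotheses concern one layer and do not involve $M$. In (2), the randomness of the reservoir *multiplies* the uncertainty in the gap. Here it contributes a bounded *additive* term, and the kernel mismatch $\eta$ enters the first term only to second order.

**Corollary 4.4** (Nonlinear neurons). *Let the columns of $\Phi$ be i.i.d. copies of $\phi$, with $C=\mathbb E\phi\phi^\top+\sigma^2I$ and $\beta=N\sigma^2$. Suppose $\phi^\top C^{-1}\phi\le N\delta$ almost surely, where $\delta\le1/6$ and*
$$T\big(\|C\|/\sigma^2\big)^2e^{-1/(10\delta)}\le\delta .$$
*Then $\mathcal R\preceq(1+12\delta^2)\mathcal B+8\delta\sigma^2I$ for every $M$.*

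*Proof.* Appendix C shows that Theorem 4.3 applies with $\eta=3\delta$ and $\kappa=5\delta$. $\square$

This covers leaky tanh ESNs with a diagonal reservoir matrix and i.i.d. neuron parameters.

**Stationary variance.** Consider Gaussian reservoirs with $\mathcal K\succ0$ and $\beta\ge0$, where $N<T$ if $\beta=0$. Let $\gamma>0$ be the unique solution of
$$\beta/\gamma+\operatorname{tr}\mathcal K(\mathcal K+\gamma I)^{-1}=N,$$
and put
$$D=\mathcal K(\mathcal K+\gamma I)^{-1},\quad \Gamma=I-D,\quad W=D\Gamma,\quad d=N-\operatorname{tr}D^2=\beta/\gamma+\operatorname{tr}W .$$
The data and the missing pattern enter through $L=D_{MM}$ and
$$\nu=\gamma\,y^\top\mathcal K_{OO}(\mathcal K_{OO}+\gamma I)^{-2}y,$$
$$a_1=\operatorname{tr}\big[W_{MM}(I-L^2)^{-1}\big],\qquad a_2=\sum_{j\ge0}\operatorname{tr}\big(W_{MM}L^jW_{MM}L^j\big).$$

**Theorem 4.5** (Gaussian cascade). *There is an absolute constant $d_0$ such that the following hold whenever $d\ge d_0$, with absolute implied constants.*

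*(i) If $C=\mathcal K+\gamma I$, then*
$$\mathcal R\preceq\big(1+O(d^{-2})\big)\mathcal B+\big(1+O(d^{-1})\big)\frac{1+\operatorname{tr}D}{d}\,\gamma I .$$

*(ii) For every $y$, the kernel ridge regression $\hat z=z_{\mathcal K+\gamma I}$ satisfies*
$$(\bar z-\hat z)^\top\Gamma_{MM}(\bar z-\hat z)=O(\nu/d^2).$$

*(iii) We have $a_2\le d/2$, and for some $\vartheta\in[0,\tfrac12]$,*
$$\operatorname{tr}\Sigma=\big(1+O(d^{-1})\big)\frac{\nu\,(a_1+\vartheta)}{d-a_2},\qquad \Sigma\preceq\big(1+O(d^{-1})\big)\frac{\nu}{d-a_2}\,I .$$

*Proof.* The moments of one layer reduce the covariance equation to a scalar equation. The details are in Appendices D and E. $\square$

The denominator is always at least $d/2$. In particular, the variance has no singularity when $N$ equals the number of observations, even with $\beta=0$.

## 5 A SYNTHETIC INFERENCE PROBLEM

We compare the two methods on forecasting a noisy random walk, in the regime $N<T$ used by [LV]. All reservoirs are Gaussian with $\mathcal K_{st}=\min(s,t)$.

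The cascade has $N=\lfloor T/3\rfloor$ and $\beta=0$. These determine $\gamma$, which tends to $2$ as $T\to\infty$. The true series is a standard Gaussian random walk plus independent white noise of variance $\gamma$. Its last $g$ values are missing, where $1\le g\le T/2$. We measure the mean squared error (MSE) at time $T$, which is at least $g$ for every method.

**Theorem 5.1** (Separation in width). *For all sufficiently large $T$, uniformly in $g$, the following bounds hold.*

| Method | MSE at time $T$ |
|---|---|
| Infinitely deep cascade of width $\lfloor T/3\rfloor$, no ridge | $\le g+9$ |
| One reservoir of width $\lfloor T/3\rfloor$, no ridge | $\ge 2g$ |
| One reservoir of width $N'\in[8,gT]$, any deterministic ridge | $\ge g+\frac1{16}\sqrt{gT/N'}$ |

*Proof.* The upper bound follows from Theorem 4.5(i). For the lower bounds, a readout that tracks the walk must have a large norm, and (2) turns this norm into forecast error. The details are in Appendix F. $\square$

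For $g=\lfloor T/2\rfloor$, a single reservoir therefore needs $\Omega(T^2)$ neurons to match the cascade.

## 6 CONCLUSION

Redrawing the reservoir prevents DL-DRCN from converging, and it is also what makes depth useful. The cascade averages inverse kernels through the imputed values alone. For Gaussian reservoirs and vanishing ridge, this reproduces infinite width exactly from size $r+1$ on. At smaller sizes, it replaces a variance proportional to the uncertainty in the gap by a term bounded independently of the gap.

**Limitations and future works.** Theorems 4.1, 4.2(i) and 4.3 allow arbitrary ESNs, but we have not estimated $\eta$ and $\kappa$ for coupled tanh reservoirs. The risk bounds require the second moments of the data to match the reservoir kernel.

The saving is in width, and we claim none in total computation. The relaxation depth $1/\lambda$ is $O(g^2)$ in Section 5, and it diverges as $\beta\downarrow0$ in Theorem 4.2(ii) when $N\ge r$. It can far exceed the roughly twenty layers used in [LV]. Averaging many independent reservoirs is another way to reduce variance, and we do not claim that the cascade is better than such an ensemble.

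## A THE STATIONARY LAW

*Proof of Theorem 4.1.* The completion $\bar x=(y,\bar z)$ minimizes $x^\top\bar Px$, so $(\bar P\bar x)_M=0$. Hence (1) becomes
$$z^{(k+1)}-\bar z=(I-G_k)(z^{(k)}-\bar z)+\zeta_k,\qquad \zeta_k=-(P_k\bar x)_M=-\big((P_k-\bar P)\bar x\big)_M,$$
and $\mathbb E\zeta_k=0$. Since $(I-G)^2\preceq I-G$, every $u$ satisfies
$$\mathbb E\|(I-G)u\|^2\le(1-\lambda)\|u\|^2.\tag{3}$$

Extend the i.i.d. layers to negative indices and set
$$Z^{(k)}=\bar z+\sum_{j<k}(I-G_{k-1})\cdots(I-G_{j+1})\,\zeta_j .\tag{4}$$
By (3), the series converges absolutely in $L^2$. It solves (1) and has mean $\bar z$. It is stationary and ergodic because it is a shift-equivariant function of an i.i.d. sequence.

Applying (3) to $z^{(k)}-Z^{(k)}$ gives the stated rate. The rate is summable, so this difference tends to zero almost surely. The ergodic theorem then gives convergence of the averages.

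If $\beta>0$, then $\zeta=G(\Phi_Mw-\bar z)$ with $G$ invertible. When $\Phi_Mw$ is not almost surely constant, $\mathbb E\zeta\zeta^\top\ne0$, so $\Sigma\ne0$ by Lemma A.1 below. There are then two sets at positive distance, each with positive stationary probability. Ergodicity makes $Z^{(k)}$ visit both infinitely often, so neither $Z^{(k)}$ nor $z^{(k)}$ converges. $\square$

**Lemma A.1.** *Let $\mathcal T(X)=\mathbb E[(I-G)X(I-G)]$. Then*
$$\Sigma=\sum_{j\ge0}\mathcal T^j\big(\mathbb E\zeta\zeta^\top\big),\qquad \sum_{j\ge0}\mathcal T^j(\bar G)\preceq I .$$
*In particular, $\mathbb E\zeta\zeta^\top\preceq\theta\bar G$ implies $\Sigma\preceq\theta I$.*

*Proof.* The terms of (4) are uncorrelated, because $\zeta_j$ is centered and independent of all later layers. This gives the first formula. The map $\mathcal T$ preserves order, and $I-\mathcal T(I)=\mathbb E(2G-G^2)\succeq\bar G$. Apply $\mathcal T^j$ and telescope. $\square$

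## B THE EXACTNESS THRESHOLD

In this appendix, constants may depend on everything except $\beta$. Let $\Pi$ be the orthogonal projection onto $V$. The columns of $\Phi$ lie in $V$, so
$$P=(I-\Pi)+J,\qquad J=\beta(\Phi\Phi^\top+\beta I)^{-1}\Pi .$$
Write $\bar J=\mathbb EJ$.

**Lemma B.1.** *Let $\mathcal H\succeq0$ have range $V$. Suppose that $0<a(\beta)\to0$, $\bar J/a\to\mathcal H^+$ and $\mathbb E\|J\|^2/a\to0$. Then $Z\to z_{\mathcal H}$ in mean square.*

*Proof.* Put $x^*=(y,z_{\mathcal H})\in V$. Minimality of $\bar x$ gives
$$a^{-1}\|(I-\Pi)\bar x\|^2+\bar x^\top(\bar J/a)\bar x\le x^{*\top}(\bar J/a)x^* .$$
Thus $\bar x$ is bounded. Each limit point is a completion in $V$ that minimizes $x^\top\mathcal H^+x$, so $\bar x\to x^*$.

Moreover, $\mathbb E\|\zeta\|^2\le\|\bar x\|^2\,\mathbb E\|J\|^2=o(a)$, while $\bar G\succeq caI$ for small $\beta$. Lemma A.1 gives $\Sigma\to0$. $\square$

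*Proof of Theorem 4.2(i).* Take $a=\beta$. Both $\|J\|/\beta$ and $\|J\|^2/\beta$ are at most $\|(\Phi\Phi^\top)^+\|$. Pointwise, $J/\beta\to(\Phi\Phi^\top)^+$ and $\|J\|^2/\beta\to0$. Dominated convergence verifies the hypotheses of Lemma B.1. $\square$

*Proof of Theorem 4.2(ii).* On $V$, write $\Phi\Phi^\top=\mathcal K^{1/2}\mathcal W\mathcal K^{1/2}$, where $\mathcal W$ is a standard $r\times r$ Wishart matrix with $N$ degrees of freedom. For $N\ge r$, its eigenvalues have joint density proportional to
$$\prod_{i<j}|\mu_i-\mu_j|\prod_i\mu_i^{(N-r-1)/2}e^{-\mu_i/2}\tag{5}$$
(Muirhead, 1982, Chapter 3). A uniformly chosen eigenvalue $\mu$ therefore has density $\asymp\mu^{(N-r-1)/2}$ on $(0,1]$. For $N<r$, it has an atom at zero. Put
$$a=\mathbb E\frac{\beta}{\mu+\beta},\qquad b=\mathbb E\Big(\frac{\beta}{\mu+\beta}\Big)^2 .$$
Integration gives the following orders.

| | $N<r$ | $N=r$ | $N=r+1$ | $N\ge r+2$ |
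|---|---|---|---|---|
| $a$ | $\asymp1$ | $\asymp\sqrt\beta$ | $\asymp\beta\log(1/\beta)$ | $\asymp\beta$ |
| $b$ | $\asymp1$ | $\asymp\sqrt\beta$ | $\asymp\beta$ | $o(\beta)$ |

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest nonzero eigenvalues of $\mathcal K$. Since $\|J\|\le\beta/(\lambda_-\mu_{\min}+\beta)$, we have $\mathbb E\|J\|=O(a)$ and $\mathbb E\|J\|^2=O(b)$.

**Sufficiency.** Let $N\ge r+1$, so that $b=o(a)$, and put $m(\beta)=a/\beta$. Orthogonal invariance gives $\mathbb E(\mathcal W+\beta I)^{-1}=m(\beta)I$. Hence
$$m(\beta/\lambda_-)\,\mathcal K^+\preceq\bar J/\beta\preceq m(\beta/\lambda_+)\,\mathcal K^+ .$$
Also $\mathrm d\log m/\mathrm d\log\beta=-b/a\to0$, so $m(t\beta)/m(\beta)\to1$ for each fixed $t>0$. Therefore $\bar J/a\to\mathcal K^+$, and Lemma B.1 applies.

**Necessity.** Let $N\le r$, and choose a unit vector $v\in V$ with $v_O=0$. Since $y\ne0$, we have $r\ge2$. Evaluate $\Sigma=\mathcal T(\Sigma)+\mathbb E\zeta\zeta^\top$ at $v_M$ and drop the term $\mathbb E[G\Sigma G]\succeq0$. As $Pv=Jv$, this gives
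$$\mathbb E(v^\top J\,\Pi\bar x)^2\le2v_M^\top\bar G\Sigma v_M\le2\|\bar J\|\,\|\Sigma\|=O(a)\|\Sigma\| .\tag{6}$$
It remains to bound the left side below by a positive multiple of $a$.

Fix a completion $x^*\in V$. From $(\bar P\bar x)_M=0$ we get
$$\|(I-\Pi)\bar x\|^2\le\bar x^\top\bar P\bar x=\bar x^\top\bar Px^*\le\|\Pi\bar x\|\,\|x^*\| .$$
Since $\|\bar x\|\ge\|y\|>0$, the norm $\|\Pi\bar x\|$ stays bounded away from zero.

The density of $\Phi$ on $V^N$ is at least a constant times the density for the kernel $\lambda_-\Pi$. Under the latter law, the eigenvectors of $\Phi\Phi^\top$ on $V$ are Haar distributed and independent of its eigenvalues. With probability at least $ca$, the smallest eigenvalue is at most $\beta$ and the largest is at least $1$. This follows from (5) when $N=r$ and is immediate when $N<r$.

On this event, for $\beta\le1/3$, the matrix $J|_V$ has spectrum in $[0,1]$, with one eigenvalue at least $1/2$ and another at most $1/4$. It is nonscalar and has nonzero trace, so its orthogonal conjugates span all symmetric matrices on $V$. The Haar average of $(v^\top Ju)^2$ is therefore positive for every unit $u\in V$. By compactness, it is bounded below uniformly over these spectra and over $u$.

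The left side of (6) is thus at least $c'a$, and $\|\Sigma\|\ge c''>0$. $\square$

## C RISK BOUNDS

*Proof of Theorem 4.3.* Conditioning on $Y$ gives
$$\mathcal R=\mathcal R_0+\mathbb E_Y\Sigma,\qquad \mathcal R_0=\mathbb E(\bar z-Y_M)(\bar z-Y_M)^\top .$$
Since $\bar z$ is linear in $Y_O$, we have $\mathcal R_0\succeq\mathcal B$.

The matrix $X=\sigma^{-2}C^{1/2}\bar PC^{1/2}$ satisfies $(X-I)^2\preceq\eta^2I$. Equivalently,
$$\bar PC\bar P\preceq2\sigma^2\bar P-(1-\eta^2)\sigma^4C^{-1}.$$
We have $Y_M-\bar z=\bar G^{-1}(\bar PY)_M$. With $F=\sigma^2\bar G^{-1}$ and $\tau=1-\eta^2$, it follows that
$$\mathcal R_0\preceq2F-\tau F\mathcal B^{-1}F\preceq\mathcal B/\tau .$$
The last step uses $(\mathcal B-\tau F)\mathcal B^{-1}(\mathcal B-\tau F)\succeq0$.

The map $Y\mapsto\bar x$ is an orthogonal projection for the inner product defined by $\bar P$. Also $\bar P^{1/2}C\bar P^{1/2}\preceq(1+\eta)\sigma^2I$. Hence $\mathbb E\bar x\bar x^\top\preceq(1+\eta)\sigma^2\bar P^{-1}$. Averaging over both $Y$ and the layer gives
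$$\mathbb E\zeta\zeta^\top\preceq(1+\eta)\sigma^2\,\mathbb E\big[(P-\bar P)\bar P^{-1}(P-\bar P)\big]_{MM}\preceq(1+\eta)\kappa\sigma^2\bar G .$$
The map $\mathcal T$ does not depend on $Y$, so Lemma A.1 yields $\mathbb E_Y\Sigma\preceq(1+\eta)\kappa\sigma^2I$. $\square$

*Proof of Corollary 4.4.* Put $\chi=\|C\|/\sigma^2$ and
$$X=C^{-1/2}\big(\Phi\Phi^\top/N+\sigma^2I\big)C^{-1/2}.$$
Then $P=\sigma^2C^{-1/2}X^{-1}C^{-1/2}$, $\mathbb EX=I$ and $X\succeq I/\chi$. Independence and the bound on $\phi$ give $\mathbb E(X-I)^2\preceq\delta I$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $T\times T$ matrices with $\lambda_{\max}(X_i)\le R$ and $\|\sum_i\mathbb EX_i^2\|\le v$, it states that
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_iX_i\big)\ge t\Big)\le T\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$
Applying it to $I-X$ with $R=v=\delta$ gives
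$$\Pr\big(\lambda_{\min}(X)<\tfrac12\big)\le Te^{-1/(10\delta)}\le\delta/\chi^2 .$$

For scalars $x\ge1/\chi$,
$$0\le x^{-1}+x-2\le2(x-1)^2+\chi^2\mathbf 1_{x<1/2},\qquad (x^{-1}-1)^2\le4(x-1)^2+\chi^2\mathbf 1_{x<1/2}.$$
Therefore $F=\mathbb EX^{-1}$ satisfies $I\preceq F\preceq(1+3\delta)I$, and
$$\mathbb E\big[(X^{-1}-F)F^{-1}(X^{-1}-F)\big]\preceq\mathbb E(X^{-1}-I)^2\preceq5\delta F .$$
These are the hypotheses of Theorem 4.3 with $\eta=3\delta$ and $\kappa=5\delta$. The stated constants follow from $\delta\le1/6$. $\square$

## D MOMENTS OF ONE GAUSSIAN LAYER

In Appendices D and E, all constants are absolute. We write $X\simeq X'$ if $(1-c/d)X'\preceq X\preceq(1+c/d)X'$ for some such constant $c$.

**Lemma D.1.** *Let $d\ge d_0$. In an eigenbasis of $\mathcal K$, the matrix $\bar H$ is diagonal and $\bar H_{ii}=D_{ii}+O(W_{ii}/d)$. For every $\Omega\succeq0$,*
$$\mathbb E\big[(H-\bar H)\Omega(H-\bar H)\big]\simeq\frac1d\big[\operatorname{tr}(W\Omega)\,W+W\Omega W\big].\tag{7}$$

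*Proof.* Take $\mathcal K=\operatorname{diag}(\lambda_l)$. The rows of $\Phi$ are $\sqrt{\lambda_l}\,\xi_l^\top$, with independent $\xi_l\sim\mathcal N(0,I_N)$. Fix a pair $\mathcal I=\{i,j\}$ and put
$$S=\beta I+\sum_{l\notin\mathcal I}\lambda_l\xi_l\xi_l^\top,\qquad U=S^{-1/2}[\xi_i,\xi_j],\qquad X=\log(\gamma U^\top U).$$
These are almost surely well defined, because $N\ge d\ge2$, and $T-N\ge d$ if $\beta=0$.

**Step 1: the law of $X$.** The density of $U$ is
$$(2\pi)^{-N}\,\mathbb E\big[\det S\;e^{-\operatorname{tr}(U^\top SU)/2}\big].$$
By orthogonal invariance of $S$, it depends only on the eigenvalues $t_1,t_2$ of $U^\top U$. The eigenvectors are thus uniform and independent of the eigenvalues. By the singular value Jacobian (Muirhead, 1982), the eigenvalues have density proportional to
$$|t_1-t_2|(t_1t_2)^{(N-3)/2}\,\mathbb E\big[\det S\;e^{-(t_1S_{11}+t_2S_{22})/2}\big].$$
Absorbing the exponential into the Gaussian law turns the expectation into
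$$q(t_1,t_2)\prod_{n=1}^2\Big[e^{-\beta t_n/2}\prod_{l\notin\mathcal I}(1+t_n\lambda_l)^{-1/2}\Big].$$
Here $q$ is the mean of $\det S$ when coordinate $n\in\{1,2\}$ of each $\xi_l$ has variance $(1+t_n\lambda_l)^{-1}$.

Expand $\det S$ by Cauchy–Binet. The expected squared determinant of a matrix with independent centered entries is the permanent of its variance matrix. Hence $q$ is a nonzero nonnegative combination of products $(1+\lambda t_1)^{-1}(1+\lambda't_2)^{-1}$ with $\lambda,\lambda'\ge0$. In the variables $x_n=\log(\gamma t_n)$, the first and second partial derivatives of each product are bounded in absolute value by the product itself. So $\log q$ has bounded first and second derivatives.

Put $a=(x_1+x_2)/2$ and $b=(x_1-x_2)/2$, so that $|t_1-t_2|=2\sqrt{t_1t_2}\,|\sinh b|$. The density of $(a,b)$ is proportional to $|b|e^{-\mathcal U}$, where
$$\mathcal U=\tfrac12\Psi(a+b)+\tfrac12\Psi(a-b)+R(a,b),$$
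$$\Psi(x)=\beta e^x/\gamma+\sum_{l=1}^T\log(1+\lambda_le^x/\gamma)-Nx .$$
The function $R$ collects $\log q$, $\log(\sinh b/b)$ and the terms with $l\in\mathcal I$. It is even in $b$ and has bounded first and second derivatives. Differentiation gives
$$\Psi'(0)=0,\qquad \Psi''(0)=d,\qquad |\Psi'''|\le\Psi'',\qquad|\Psi''''|\le\Psi''.$$
Consequently $de^{-|x|}\le\Psi''(x)\le de^{|x|}$, and $\Psi(x)-\Psi(0)\ge\frac d3\min(x^2,|x|)$.

**Step 2: moments of $X$.** Let $\rho=\|X\|=|a|+|b|$. The region $\rho\le d^{-1/2}$ contributes at least $cd^{-3/2}e^{-\mathcal U(0)}$ to the normalizing integral. Together with the lower bound on $\Psi$, this gives, for $d_0$ large enough,
$$\mathbb E\big[\rho^ke^{10\rho}\big]=O(d^{-k/2}),\qquad 0\le k\le5.\tag{8}$$
Put $d_3=\Psi'''(0)=O(d)$ and $c_0=\partial_aR(0)=O(1)$. Taylor's theorem gives
$$\partial_a\mathcal U=da+\tfrac12d_3(a^2+b^2)+c_0+O(\rho+d\rho^3e^\rho),$$
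$$\partial_b\mathcal U=db+d_3ab+O(\rho+d\rho^3e^\rho).$$

Integration by parts gives $\mathbb E[f\,\partial_a\mathcal U]=\mathbb E\,\partial_af$ for polynomials $f$, and $\mathbb E[b\,\partial_b\mathcal U]=2$. Use (8) with $f=1$, $a^2$, $b^2$ and $a$ in turn, and then with the second identity. The results are
$$\mathbb Ea=O(d^{-1}),\qquad \mathbb Ea^3=O(d^{-2}),\qquad \mathbb Eab^2=O(d^{-2}),$$
$$\mathbb Ea^2=d^{-1}+O(d^{-2}),\qquad \mathbb Eb^2=2d^{-1}+O(d^{-2}).$$
We have $X=aI+b\left(\begin{smallmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{smallmatrix}\right)$, with an independent uniform angle $\theta$. Hence $\mathbb EX=O(d^{-1})$, all third moments of its entries are $O(d^{-2})$, and up to errors $O(d^{-2})$,
$$\mathbb EX_{11}^2=\mathbb EX_{22}^2=2/d,\qquad\mathbb EX_{12}^2=1/d,\qquad\mathbb EX_{11}X_{22}=0.\tag{9}$$

**Step 3: moments of $H$.** Put $\Xi=W^{-1/2}(H-D)W^{-1/2}$. Restrict $D$ and $\Gamma$ to $\mathcal I$, and let $\Delta=e^X-I$ and $\Theta=D^{1/2}\Delta D^{1/2}$. The Woodbury identity gives
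$$H_{\mathcal{II}}=I-\Gamma^{1/2}(I+\Theta)^{-1}\Gamma^{1/2}.$$
Since $I+\Theta\succeq e^{-\rho}I$,
$$\Xi_{\mathcal{II}}=\Delta-\Delta D^{1/2}(I+\Theta)^{-1}D^{1/2}\Delta=X+\tfrac12X^2-XDX+O(\rho^3e^{4\rho}).$$
Step 2 now gives $\mathbb E\Xi_{ii}=O(1/d)$. It also shows that $\operatorname{Var}\Xi_{ii}$, $\mathbb E\Xi_{ij}^2$ and $\operatorname{Cov}(\Xi_{ii},\Xi_{jj})$ have the values in (9), up to $O(d^{-2})$.

Changing the sign of a row of $\Phi$ preserves its law. Thus the off-diagonal entries of $\Xi$ have mean zero, and all covariances not listed above vanish, apart from those given by symmetry. Summing over the entries yields
$$\operatorname{Var}(u^\top\Xi v)=\frac{\|u\|^2\|v\|^2+(u^\top v)^2}{d}+O(d^{-2})\|u\|^2\|v\|^2 .$$
For the diagonal covariances, we used $(\sum_i|u_iv_i|)^2\le\|u\|^2\|v\|^2$. This proves (7) for rank-one $\Omega$, and the general case follows by linearity. $\square$

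## E THE GAUSSIAN CASCADE

*Proof of Theorem 4.5.* Lemma D.1 gives $\bar P\simeq\Gamma$, $\bar H\simeq D$ and $\bar H-\bar H^2\simeq W$. In particular, $\bar P\succ0$.

**Part (i).** Take $\sigma^2=\gamma$, so that $\sigma^2C^{-1}=\Gamma$ and $\eta=O(1/d)$. Apply (7) with $\Omega=\bar P^{-1}\simeq\Gamma^{-1}$, and note that
$$\operatorname{tr}(W\Gamma^{-1})W+W\Gamma^{-1}W\preceq(1+\operatorname{tr}D)\Gamma .$$
Theorem 4.3 therefore applies with $\kappa=(1+O(1/d))(1+\operatorname{tr}D)/d$.

**Part (ii).** The completion $\hat x=(y,\hat z)$ satisfies $(\Gamma\hat x)_M=0$ and $\hat x^\top W\hat x=\nu$. The vector $e=\bar x-\hat x$ is supported on $M$, so
$$e^\top\bar Pe=e^\top(\Gamma-\bar P)\hat x=O(1/d)\sqrt{\nu\,e^\top We}.$$
Since $W\preceq\Gamma\simeq\bar P$, we obtain $e^\top\Gamma e=O(\nu/d^2)$. This also gives $\bar x^\top W\bar x\simeq\nu$.

**Part (iii).** We have
$$W_{MM}\preceq L-L^2\preceq\tfrac12(I-L^2).$$
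Thus $\sum_jL^jW_{MM}L^j\preceq I/2$, and $a_2\le\frac12\operatorname{tr}W\le d/2$. Put $\bar L=\bar H_{MM}$ and $\mathcal L(X)=\sum_{j\ge0}\bar L^jX\bar L^j$. The same argument gives
$$W_{MM}\preceq\tfrac{1+O(1/d)}2(I-\bar L^2),\qquad\mathcal L(W_{MM})\preceq\tfrac{1+O(1/d)}2I.\tag{10}$$

Replacing $L$ by $\bar L$ changes $a_1$ and $a_2$ only by factors $1+O(1/d)$. Indeed, $\bar L\simeq L$ and $I-\bar L\simeq I-L$, the number $a_2$ is a quadratic form in $(I-L\otimes L)^{-1}$, and
$$2(I-L^2)^{-1}=(I-L)^{-1}+(I+L)^{-1},$$
$$I-L\otimes L=(I-L)\otimes I+L\otimes(I-L).$$

Let $\Omega=\mathbb E\,xx^\top$ for $x=(y,Z)$. Put $s=\operatorname{tr}(W\Omega)/d$ and $F=(W\Omega W)_{MM}/d$. Then
$$0\preceq F\preceq sW_{MM},\qquad \operatorname{tr}F\le\operatorname{tr}(W_{MM}^{-1}F)\le s .\tag{11}$$
The last inequality uses $W_{\cdot M}W_{MM}^{-1}W_{M\cdot}\preceq W$.

The law of total covariance gives
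$$\Sigma=\bar L\Sigma\bar L+\mathbb E\big[(H-\bar H)\Omega(H-\bar H)\big]_{MM}.$$
By (7),
$$\Sigma\simeq\mathcal L(sW_{MM}+F).\tag{12}$$
The map $\mathcal L$ is self-adjoint for the trace inner product. Hence (10)–(12) give $\operatorname{tr}(W_{MM}\Sigma)=s(a_2+O(1))$. Substituting into $ds=\bar x^\top W\bar x+\operatorname{tr}(W_{MM}\Sigma)$, and using $d-a_2\ge d/2$, we obtain
$$s\simeq\frac{\nu}{d-a_2}.$$

Finally, (10)–(12) give $\Sigma\preceq(1+O(1/d))sI$ and
$$\operatorname{tr}\Sigma\simeq sa_1+\operatorname{tr}\big[(I-\bar L^2)^{-1}F\big].$$
The last term lies between $0$ and $(1+O(1/d))s/2$. $\square$

## F THE RANDOM WALK

*Proof of Theorem 5.1.* The $n\times n$ matrix $(\min(s,t))$ has eigenvalues and orthonormal eigenvectors
$$\lambda_i=\frac1{4\sin^2(\omega_i/2)},\qquad u_i(t)=\frac{2\sin(\omega_it)}{\sqrt{2n+1}},\qquad\omega_i=\frac{(2i-1)\pi}{2n+1}.\tag{13}$$

**The cascade.** Taking $n=T$ in (13) and passing to Riemann integrals gives
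$$\operatorname{tr}D/T\to(1+4\gamma)^{-1/2},\qquad\operatorname{tr}W/T\to2\gamma(1+4\gamma)^{-3/2},$$
locally uniformly in $\gamma$. The equation $\operatorname{tr}D=\lfloor T/3\rfloor$ therefore forces $\gamma\to2$ and $d/T\to4/27$.

Predicting by the last observation shows that $\mathcal B_{TT}\le g+2\gamma$. Theorem 4.5(i) then gives
$$\mathcal R_{TT}\le g+4+\tfrac92+o(1),$$
uniformly in $g\le T/2$.

**One reservoir.** Now use (13) with $n=T-g$. Let $H'$ be the hat matrix of $\Phi_O$, for any width $N'$ and any ridge, so that $\Phi_Ow=H'y$. Sign symmetry gives $\mathbb EH'=\sum_ih_iu_iu_i^\top$ for some numbers $h_i$.

Let $f$ be the noiseless walk. Row $T$ of $\Phi$ equals row $n$ plus an independent $\mathcal N(0,gI)$ vector. Hence
$$\begin{aligned}\mathrm{MSE}&=g+\gamma+\mathbb E\big(f_n-(H'y)_n\big)^2+g\,\mathbb E\|w\|^2\\&\ge g+\sum_i(1-h_i)^2\lambda_iu_i(n)^2+g\,\mathbb E\|w\|^2,\end{aligned}\tag{14}$$
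where we applied Jensen's inequality over the reservoir and the observation noise.

The matrix $\mathcal K_{OO}^{-1/2}\Phi_O$ is standard Gaussian. For fixed $y$ and any unit vector $u$, Cauchy–Schwarz gives
$$\big(u^\top\mathcal K_{OO}^{-1/2}\,\mathbb E[\Phi_Ow]\big)^2\le N'\,\mathbb E\|w\|^2 .$$
Maximizing over $u$ and averaging over $y$, we obtain
$$\mathbb E\|w\|^2\ge\frac1{N'}\sum_ih_i^2\,\frac{\lambda_i+\gamma}{\lambda_i}.\tag{15}$$

If $N'=N$ and the ridge is zero, then $\sum_ih_i=N$. Eigenvalue interlacing gives $\sum_i\lambda_i/(\lambda_i+\gamma)\le\operatorname{tr}D=N$. By Cauchy–Schwarz, the right side of (15) is at least $1$. Thus $\mathrm{MSE}\ge2g$.

For the general bound, let $i\le n/2$. Using (13) and $\cot x\ge\pi/(4x)$ on $(0,\pi/4]$,
$$\lambda_iu_i(n)^2=\frac{\cot^2(\omega_i/2)}{2n+1}\ge\frac{T}{16i^2}.$$
Put $i_0=\frac14\sqrt{TN'/g}$. The conditions $8\le N'\le gT$ and $g\le T/2$ give $1\le i_0\le n/2$. By (14) and (15), each $i\le i_0$ contributes at least
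$$\frac g{N'}\big[(1-h_i)^2+h_i^2\big]\ge\frac g{2N'}.$$
There are at least $i_0/2$ such indices, so
$$\mathrm{MSE}\ge g+\frac{i_0\,g}{4N'}=g+\frac1{16}\sqrt{\frac{gT}{N'}}.\qquad\square$$
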